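# The Exact Price of an Adversarial Baseline in Multi-armed Bandit Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many adaptive experiments, all arms share a baseline reward that moves unpredictably. Simchi-Levi and Wang showed that such a baseline, even an adversarial one, leaves the orders of regret and estimation error unchanged. We ask what it does cost, and whether an adversary who watches the experiment does more harm than a random baseline. We determine the least regret compatible with a prescribed estimation error, including the leading constant, for any number of arms and from logarithmic to almost linear regret. It equals the least regret under the worst i.i.d. baseline of *known* distribution. One design attains it without knowing the noise law or the size of the baseline. As a special case we obtain the Lai–Robbins constant of the model. Under Gaussian noise, inverse propensity weighting pays more than the optimal regret for a given error, by a factor of at least $\pi^2$ in the limit of a large baseline.

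*Key words:* adaptive experiments, adversarial baseline, Pareto optimality, calibration

## 1. Introduction

An experimenter who compares treatments wants to estimate their effects accurately while giving few participants an inferior one. Simchi-Levi and Wang (2023) quantified this conflict. Up to logarithmic factors, a bandit design is Pareto optimal when its error times the square root of its regret is bounded. They also considered rewards $\mu_a+f_t+\xi_t$, where an adversary sets the baseline $f_t$. Their design, which uses inverse propensity weighting (IPW), has the same guarantees there as it has without a baseline.

At the level of orders, then, the baseline is invisible. This leaves three questions. How many additional inferior assignments does it cause? Does the adversary gain by reacting to the experiment? Does the experimenter lose by not knowing how strong the adversary is? We answer the first with a formula and the other two in the negative.

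### 1.1. Preliminaries

There are $K\ge2$ arms and $n$ rounds. Pulling arm $A_t$ yields
$$R_t=\mu_{A_t}+Z_t,\qquad Z_t=f_t+\xi_t .$$
Let $\mathcal F_{t-1}$ contain everything before round $t$, including the experimenter's past random choices. The adversary selects an $\mathcal F_{t-1}$-measurable law $P_t$ from a class $\mathcal P$. Given $\mathcal F_{t-1}$, the disturbance $Z_t$ has law $P_t$ and is independent of the experimenter's random choices in round $t$. In particular, the noise law does not depend on the arm.

We assume only that $\mathcal P$ is a convex, weakly compact set of laws on $\mathbb R$. No moments or densities are required. The main example is
$$\mathcal P(B,\nu)=\{F*\nu:\ F\text{ is a law on }[-B,B]\},$$
which describes noise with law $\nu$ and any baseline with $|f_t|\le B$.

Mean vectors are assumed to have a unique best arm, labelled 1 in the analysis. Write $\Delta^{(i,j)}=\mu_i-\mu_j$ and $\Delta_a=\mu_1-\mu_a$, and let $T_a$ be the number of pulls of arm $a$. A *design* specifies a policy and estimators $\hat\Delta^{(i,j)}$ for each $n$. Its regret and error are
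$$\mathcal R_n(\mu)=\sup\sum_a\Delta_a\mathbb E[T_a],\qquad e_n(\mu)=\sup\max_{i<j}\Big(\mathbb E\big[(\hat\Delta^{(i,j)}-\Delta^{(i,j)})^2\big]\Big)^{1/2},$$
where the suprema are over adversaries.

Fix a target error $\varepsilon=\varepsilon_n\to0$ with $n\varepsilon^2\to\infty$. The natural scale of regret is
$$m=\log n+\varepsilon^{-2}.$$

### 1.2. Main Results

Let $\tau_dP$ be the law of $Z+d$ when $Z\sim P$. Let $I(P)\in(0,\infty]$ be the Fisher information of $P$ for location, and set
$$D_P(\Delta)=\inf_{d\ge\Delta}\mathrm{KL}(P\,\|\,\tau_dP).$$
For $s=(s_2,\dots,s_K)\ge0$ and $w\ge0$, define
$$C(s,w)=\min\Big\{\sum_{a\ge2}\Delta_ax_a:\ x_a\ge s_a\ \ (a\ge2),\quad \Big(\frac1{x_i}+\frac1{x_j}\Big)^{-1}\ge w\ \ (1\le i<j\le K)\Big\}.\tag{1}$$
Here $x_1=\infty$, since pulls of the best arm are free. We prove that the least regret compatible with error $\varepsilon$ is, up to $o(m)$,
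$$\mathcal R_n^*(\mu)=\sup_{P\in\mathcal P}\ C\left(\Big(\frac{\log n}{D_P(\Delta_a)}\Big)_{a\ge2},\ \frac1{\varepsilon^2I(P)}\right).\tag{2}$$
The lower bound (Theorem 1) needs a mild continuity condition. It uses only i.i.d. disturbances whose law may be disclosed. The upper bound (Theorem 2) holds against adaptive adversaries, for a single design that is not given $\mathcal P$.

The upper bound is the difficult half, for two reasons.

First, (2) contains *one* law $P$. The laws that are least favorable for rejecting different arms, and for estimation, need not coincide. Guarding each task against its own worst case would move the supremum inside $C$.

Second, robust estimators have an error of the form (score sum)/(slope). An adaptive adversary can change the slope after seeing the score sum, so the usual variance formula does not apply.

Calibrated forecasting overcomes both obstacles.

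### 1.3. Related Work

Bandits with a common adversarial baseline were studied by Greenewald et al. (2017) and Krishnamurthy et al. (2018). Kim et al. (2025) obtained logarithmic gap-dependent regret, and Kim (2026) studied best-arm identification. The closest recent work is Zierahn et al. (2026), also on identification. Their upper bound has effective variance $\sigma^2+B^2$, while their lower bound uses a raised-cosine baseline with effective variance near $\sigma^2+B^2/\pi^2$. These papers allow linear features or arm-dependent noise, which we do not. They assume bounds on the baseline and the noise, and their guarantees are tight up to constant or logarithmic factors. We know of no earlier exact constant for regret, or for the regret–error frontier, under an adversarial baseline.

For i.i.d. rewards, exact regret constants go back to Lai and Robbins (1985) and Graves and Lai (1997). Ramdas (2026) relates them to e-values. Least Fisher information as a minimax criterion is due to Huber (1964). Adaptation to an unknown i.i.d. noise law is due to Stone (1975); see Athey et al. (2023) for treatment effects. Brandão et al. (2014) showed that adaptivity does not help the adversary in a single test between two known convex classes.

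Our design borrows several ideas:

- calibration, from Foster and Vohra (1998), with an approachability proof in the manner of Mannor and Stoltz (2010);
- responding to calibrated forecasts to exploit an unknown restriction on an opponent, from Bernstein et al. (2014);
- testing by betting on a randomized assignment, as in Duan et al. (2022);
- the sequence of pilot, verification and recovery phases, as in Lattimore and Szepesvári (2017).

## 2. A Lower Bound

We first record some basic properties of (2).

**Lemma 1.** *The function $C$ is nondecreasing, positively homogeneous and Lipschitz. There is $c>0$ such that, for all $P\in\mathcal P$ and $a\ge2$,*
$$\int[\arctan(\mu_1+z)-\arctan(\mu_a+z)]\,dP(z)\ge c,\qquad D_P(\Delta_a)\ge c,\qquad I(P)\ge c.$$
*In particular, $\mathcal R_n^*(\mu)=O(m)$.*

Call a design *uniformly good* if $\mathcal R_n(\mu')\le m\,n^{o(1)}$ for every $\mu'$. When $m=O(\log n)$, this is the condition of Lai and Robbins.

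Call $\mathcal P$ *regular* if $D_P$ is right-continuous on $(0,\infty)$ for every $P\in\mathcal P$. The class $\mathcal P(B,\nu)$ is regular if $\nu$ is Gaussian or has a Lipschitz log-density, since $\mathrm{KL}(P\|\tau_dP)$ is then continuous in $d$. It is also regular if $\nu$ has bounded support, since the divergence is then infinite.

**Theorem 1.** *Let $\mathcal P$ be regular and let $U$ be any neighborhood of $\mu$. If a uniformly good design satisfies $\sup_{\mu'\in U}e_n(\mu')\le(1+o(1))\varepsilon$, then*
$$\sup_{\mu'\in U}\mathcal R_n(\mu')\ge\mathcal R_n^*(\mu)-o(m).$$

The neighborhood serves to exclude estimators tailored to a single $\mu$.

## 3. A Pareto Optimal Design

Observations of the best arm cost no regret, and they reveal the disturbance up to a constant. Our design, CALE (calibrated exploration), uses them to forecast the disturbance law. It then chooses its exploration rates, tests and estimating function as if the forecast were correct.

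An individual forecast may be badly wrong. Calibration ensures that each forecast is nearly correct on average over the rounds in which it is issued, and the average law over those rounds belongs to $\mathcal P$.

### 3.1. The Design

Set
$$\ell=\lceil m^{0.9}\rceil,\quad r=\min\{\log m,\tfrac n{2m}\},\quad N=\lfloor rm\rfloor,\quad k=\lceil\log\log r\rceil,\quad\delta=k^{-4},\quad H=3^{k+1}.$$
Both $r$ and $k$ tend to infinity. The description below applies once $n$ exceeds a threshold that depends only on $K$ and $(\varepsilon_n)$.

Enumerate the polynomials in $\arctan y$ with rational coefficients. Let $\mathcal G$ consist of those among the first $k$ that satisfy $|g|,|g'|,|g''|\le k$. Partition $[0,k)$ into intervals of length $k^{-2}$, and call these intervals and $[k,\infty)$ *cells*. For a cell $J$, put $g_J(y)=\inf_{u\in J}g(y-u)$.

**Phase 1: pilot.** Pull arms uniformly at random for $\ell$ rounds. Let $\tilde\mu_a$ solve $\sum_{t:A_t=a}\arctan(R_t-\tilde\mu_a)=0$, with $\tilde\mu_a=0$ if the sum is empty. Choose a leader $b\in\arg\max_a\tilde\mu_a$, and set $\tilde\Delta_a=\tilde\mu_b-\tilde\mu_a$.

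**Phase 2: calibrated exploration.** This phase has $N$ rounds, renumbered $t=1,\dots,N$. Let $\Phi(y)$ be the vector of features
$$g'(y),\qquad g(y)^2,\qquad \Gamma_{a,J,g}(y)=g_J(y-\tilde\Delta_a)-e^{g(y)}+1,$$
over all $g\in\mathcal G$, cells $J$ and arms $a\ne b$. It lies in the cube $\mathcal Q$ whose coordinates range over $[-H,H]$.

A *forecast* is a point $v\in\mathcal Q$ whose coordinates are multiples of $\delta$. We write $v[g']$, $v[g^2]$ and $v[\Gamma_{a,J,g}]$ for its coordinates. Each forecast determines a plan in three steps.

1. *Information.* Compute
$$I^\circ(v)=\max_{g}\big(2v[g']-v[g^2]\big),\qquad D_a^\circ(v)=\min_J\max_g v[\Gamma_{a,J,g}].$$
Denote the maximizers by $g_v$ and $g_{a,J,v}$. Let $\hat I(v)$ and $\hat D_a(v)$ be the two values clipped to $[1/k,k]$.
2. *Allocation.* Let $(x_a(v))_{a\ne b}$ solve (1) with best arm $b$, gaps $\tilde\Delta_a$, the extra constraints $x_a\le k^2m$, and
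$$s_a=\frac{\log n+m/k}{\hat D_a(v)},\qquad w=\frac1{\varepsilon^2\hat I(v)}.$$
The point $x_a\equiv2km$ is feasible.
3. *Score.* Set $\psi_v=g_v/\max\{v[g_v'],1/k\}$.

In round $t$, draw a forecast $v_t$ as described next. Then pull each $a\ne b$ with probability $p_t(a)=x_a(v_t)/N$, and pull $b$ with the remaining probability $p_t(b)$.

*The forecaster.* Let $\hat\Phi_t=\mathbb I_{A_t=b}\Phi(R_t)/p_t(b)$. For each forecast $v$, coordinate $i$ and sign $\varsigma=\pm1$, put
$$X_t(v,i,\varsigma)=\mathbb I_{v_t=v}\big(\varsigma(\hat\Phi_{t,i}-v_i)-\delta\big),\qquad \omega_t(v,i,\varsigma)=\exp\Big(\frac{\sum_{t'<t}X_{t'}(v,i,\varsigma)}{4H\sqrt N}\Big).$$
Draw $v_t$ from a distribution $q_t$ such that
$$\sum_{v,i,\varsigma}q_t(v)\,\omega_t(v,i,\varsigma)\big(\varsigma(\phi_i-v_i)-\delta\big)\le0\qquad\text{for all }\phi\in\mathcal Q.\tag{3}$$
For a given $\phi$, the point mass at the nearest forecast satisfies this inequality. The minimax theorem therefore provides $q_t$.

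*The tests.* For $a\ne b$ and each cell $J$, using $g=g_{a,J,v_t}$ in the $t$-th factor, compute
$$W_{a,J}=\prod_{t=1}^N\Big(1+\mathbb I_{A_t=a}\big(e^{g_J(R_t)}-1\big)-\mathbb I_{A_t=b}\frac{p_t(a)}{p_t(b)}\big(e^{g(R_t)}-1\big)\Big).\tag{4}$$
This is the evidence against the hypothesis $\mu_a-\mu_b\in J$.

*The estimator.* For every arm $a$, including $b$, let
$$\hat\mu_a=-\tilde\Delta_a+\frac1{N\max\{G,1/2\}}\sum_{t=1}^N\frac{\mathbb I_{A_t=a}}{p_t(a)}\psi_{v_t}(R_t+\tilde\Delta_a),\qquad G=\frac1N\sum_{t=1}^N\frac{\mathbb I_{A_t=b}}{p_t(b)}\psi'_{v_t}(R_t).\tag{5}$$
Report $\hat\Delta^{(i,j)}=\hat\mu_i-\hat\mu_j$, clipped to $[-m,m]$.

**Phase 3: commit or recover.** If every $W_{a,J}\ge n$, pull $b$ until the end.

Otherwise, restart with all arms in an active set $\mathcal A$ and pull uniformly from $\mathcal A$. Each pull adds $|\mathcal A|\arctan R_t$ to the total of the pulled arm. After the $j$-th such round, remove every arm that trails another active arm by more than $7K\sqrt{j\log n}$.

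### 3.2. Regret and Inference Guarantees

**Theorem 2.** *For every convex, weakly compact $\mathcal P$, every $\mu$ and every sequence $\mu^{(n)}\to\mu$, CALE satisfies*
$$\mathcal R_n(\mu^{(n)})\le\mathcal R_n^*(\mu)+o(m),\qquad e_n(\mu^{(n)})\le(1+o(1))\varepsilon .$$

By compactness, the error bound is uniform on a neighborhood of $\mu$. Thus CALE is among the designs covered by Theorem 1, and it attains that bound as $U$ shrinks to $\mu$. Its only inputs are $K$, $n$ and $\varepsilon$.

The proof rests on three lemmas. Write $\mu'=\mu^{(n)}$ for the true means and $\Delta'_a$ for their gaps. An event is *negligible* if its probability is $O(e^{-m^{\gamma}})$ for some $\gamma>0$, uniformly over adversaries.

**Lemma 2.** *Outside a negligible event, $b=1$ and $\max_a|\tilde\Delta_a-\Delta'_a|=O(m^{-0.4})$.*

Let $n_v$ be the number of rounds with forecast $v$, and call $v$ *frequent* if $n_v\ge N^{3/4}$. For such $v$, let $\bar P_v=n_v^{-1}\sum_{t:v_t=v}P_t$. This law belongs to $\mathcal P$ by convexity.

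**Lemma 3.** *Outside a negligible event, every frequent $v$ satisfies*
$$\Big\|v-\int\Phi(\mu'_b+z)\,d\bar P_v(z)\Big\|_\infty\le2\delta .$$

**Lemma 4.** *Fix $\eta>0$. For all large $n$, whenever the conclusions of Lemmas 2 and 3 hold, every frequent $v$ has a single $P\in\mathcal P$ such that*
$$I^\circ(v)\ge\Big(\frac1{I(P)}+\eta\Big)^{-1},\qquad D_a^\circ(v)\ge\Big(\frac1{D_P(\Delta_a)}+\eta\Big)^{-1}\quad\text{for all }a\ge2.$$

## 4. The Price of the Baseline

Taking $\varepsilon=(\log n)^{-1/4}$ gives the end of the frontier at which only regret matters.

**Corollary 1.** *Let $\mathcal P$ be regular, and put*
$$c^*(\mu)=\sup_{P\in\mathcal P}\sum_{a\ge2}\frac{\Delta_a}{D_P(\Delta_a)}.$$
*Every policy with regret $n^{o(1)}$ at all mean vectors has $\liminf_n\mathcal R_n(\mu)/\log n\ge c^*(\mu)$. With the above $\varepsilon$, CALE has $\mathcal R_n(\mu)/\log n\to c^*(\mu)$.*

For $\mathcal P=\{P\}$ there is no adversary. The corollary then says that an unknown common noise law costs nothing to first order, even if it is Cauchy.

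For Gaussian noise the constants can be made explicit. Let $\rho(x)$ be the minimax squared risk for estimating $\theta\in[-x,x]$ from one observation with law $\mathcal N(\theta,1)$.

**Theorem 3.** *Let $\mathcal P=\mathcal P(B,\mathcal N(0,\sigma^2))$ with $B,\sigma>0$.*

*(i) For fixed $\mu$ and $\sigma$, as $B\to\infty$,*
$$c^*(\mu)\sim\frac{2B^2}{\pi^2}\sum_{a\ge2}\frac1{\Delta_a}.$$

*(ii) If $K=2$ and $\varepsilon^2\log n\to0$, then*
$$\varepsilon^2\,\mathcal R_n^*(\mu)\to\frac{\Delta_2\,\sigma^2}{1-\rho(B/\sigma)}.$$

*(iii) If $K=2$, every policy with positive propensities $p_t(a)$, used with the IPW estimator $\frac1n\sum_{t}\big(\frac{\mathbb I_{A_t=1}}{p_t(1)}-\frac{\mathbb I_{A_t=2}}{p_t(2)}\big)R_t$, has*
$$e_n(\mu)^2\,\mathcal R_n(\mu)\ge\Delta_2(\sigma^2+B^2).$$
*This bound strictly exceeds the limit in (ii), and their ratio tends to $\pi^2$ as $B/\sigma\to\infty$.*

Thus the baseline multiplies the regret needed for accurate inference by exactly $1/(1-\rho(B/\sigma))$, and no choice of policy makes IPW attain this factor.

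The loss is substantial for moderate baselines as well. The numerical study of Simchi-Levi and Wang uses $B=0.5$ and uniform noise on $[-0.2,0.2]$. Every law in this class is supported on $[-0.7,0.7]$, so $1/I(P)\le0.49/\pi^2<0.05$ (Appendix D.1). The argument for (iii) gives IPW a worst-case constant above $0.26$.

## 5. Concluding Remarks

To first order, an adaptive baseline of unknown strength costs as much as the worst i.i.d. baseline of known law. Our results are asymptotic, and when $\mathcal R_n^*=o(m)$ they say only that the optimal regret is $o(m)$. The resolution $k$ grows far too slowly for CALE to be used as written, and its estimator, unlike IPW, need not be exactly unbiased. A practical version and an extension to arm-dependent noise remain open.

## Appendix

### A. Technical Details for Section 2

#### A.1. Proof to Lemma 1

Monotonicity and homogeneity are immediate. The map $(x,y)\mapsto(1/x+1/y)^{-1}$ is concave and homogeneous, hence superadditive. Adding $2h$ to every $x_a$ therefore raises each left-hand side in (1) by at least $h$. So $C$ is Lipschitz in the sup norm, with constant $2\sum_a\Delta_a$.

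Since $\mathcal P$ is tight, some bounded interval has mass at least $1/2$ under every $P\in\mathcal P$. This gives the first inequality. It follows that, for $d\ge\Delta_a$, the means of the bounded function $\arctan(\mu_a+\cdot)$ under $P$ and $\tau_dP$ are uniformly separated. Pinsker's inequality then gives the second. For the third, insert a small positive multiple of $\arctan$ into (D.2). Q.E.D.

#### A.2. Proof to Theorem 1

It suffices to consider subsequences along which $(\log n)/m\to\alpha\in[0,1]$. Fix $P\in\mathcal P$ and let the $Z_t$ be i.i.d. with law $P$.

Take $0<h<\min_{a\ge2}\Delta_a/2$ such that $\mu+[-h,h]^K\subset U$. Draw $\mu'$ from the prior under which the $\mu'_a-\mu_a$ are independent, with density $h^{-1}\cos^2(\pi y/(2h))$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2$. For $a\ge2$, let $x_a$ be the prior average of $\mathbb E_{\mu'}[T_a]$.

*Learning constraints.* Suppose $\alpha>0$, so that regret is $n^{o(1)}$ at every mean vector. If $d>\mu'_1-\mu'_a$, raising $\mu'_a$ by $d$ makes $a$ the unique best arm. Inequality (D.3) then gives
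$$\liminf_n\frac{\mathbb E_{\mu'}[T_a]}{\log n}\ge\frac1{\mathrm{KL}(P\|\tau_dP)}.\tag{A.1}$$
This applies to every $d\ge\Delta_a+3h$. By Fatou's lemma,
$$\liminf_n x_a/m\ge\alpha/D_P(\Delta_a+3h).$$
The same bound is trivial when $\alpha=0$.

*Inference constraints.* Suppose $I(P)<\infty$, and fix $i<j$ and $\lambda\in[0,1]$, with $\lambda=0$ if $i=1$. Consider the direction that raises $\mu'_i$ at rate $\lambda$ and lowers $\mu'_j$ at rate $1-\lambda$. Along it, $\mu'_i-\mu'_j$ has derivative one.

The score of the observed history is a sum of martingale differences. Its Fisher information is therefore $I(P)\,\mathbb E_{\mu'}[\lambda^2T_i+(1-\lambda)^2T_j]$. The van Trees inequality yields
$$(1+o(1))\varepsilon^2\ge\Big(I(P)\big(\lambda^2x_i+(1-\lambda)^2x_j\big)+\pi^2/h^2\Big)^{-1},$$
where the term in $x_i$ is absent if $i=1$. Optimizing over $\lambda$ gives
$$\liminf_n\frac1m\Big(\frac1{x_i}+\frac1{x_j}\Big)^{-1}\ge\frac{1-\alpha}{I(P)}.$$
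This bound is trivial when $I(P)=\infty$.

The prior average of the regret is at least $\sum_{a\ge2}(\Delta_a-2h)x_a$. By Lemma 1,
$$\liminf_n\frac{\sup_U\mathcal R_n}{m}\ge\Big(1-\frac{2h}{\min_{a\ge2}\Delta_a}\Big)\,C\Big(\Big(\frac\alpha{D_P(\Delta_a+3h)}\Big)_a,\frac{1-\alpha}{I(P)}\Big).$$
Let $h\downarrow0$, use regularity, and take the supremum over $P$. By Lemma 1, the result is $\lim_n\mathcal R_n^*(\mu)/m$. Q.E.D.

### B. Technical Details for Section 3

All estimates below are uniform over adversaries. The symbol $\kappa$ denotes deterministic quantities bounded by $\exp(k^{O(1)})$, and it may change from line to line. Thus $\kappa=r^{o(1)}$, and $\kappa\le\log m$ for large $n$.

There are $O(k^4)$ features, so $H$ and the number of forecasts are at most $\kappa$. Infrequent forecasts therefore occupy at most a fraction $\kappa N^{-1/4}$ of Phase 2. Since $m/k^2\le x_a(v)\le k^2m$, we have
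$$\frac1{k^2r}\le p_t(a)\le\frac{2k^2}r\quad(a\ne b),\qquad p_t(b)\ge\frac12,\qquad|\psi_v|,|\psi_v'|,|\psi_v''|\le k^2.\tag{B.1}$$

Write $Y_t=\mu'_b+Z_t$, $\phi_t=\int\Phi(\mu'_b+z)\,dP_t(z)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1},v_t]$. We use the following consequence of Azuma's inequality, for at most $\kappa$ sequences in total.

**(AZ)** If $V_1,\dots,V_N$ are adapted and bounded by a fixed power of $\log m$, then $|\sum_t(V_t-\mathbb E_tV_t)|\le N^{2/3}$ outside a negligible event.

#### B.1. Proof to Lemma 2

Let $\bar P\in\mathcal P$ be the average of the laws used in Phase 1. Put
$$F(y)=\int\arctan(z-y)\,d\bar P(z),\qquad \hat F_a(y)=\frac K\ell\sum_{t\le\ell}\mathbb I_{A_t=a}\arctan(Z_t-y).$$
By tightness, there are $M,c'>0$ depending only on $\mathcal P$ such that the zero $y_0$ of $F$ lies in $[-M,M]$ and $F'\le-c'$ on $[-M-1,M+1]$.

For fixed $y$, the difference $\hat F_a(y)-F(y)$ is an average of $\ell$ bounded martingale differences. Apply Azuma's inequality on a grid of mesh $1/m$, and use that both functions are $K$-Lipschitz. Outside a negligible event, $|\hat F_a-F|\le m^{-0.4}$ on $[-M-1,M+1]$ for all $a$.

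The function $\hat F_a$ is decreasing and vanishes at $\tilde\mu_a-\mu'_a$. Hence $\tilde\mu_a=\mu'_a+y_0+O(m^{-0.4})$ for every $a$, and $y_0$ cancels in differences. Q.E.D.

#### B.2. Proof to Lemma 3

We have $\mathbb E_t\hat\Phi_t=\phi_t$, and $\phi_t\in\mathcal Q$ is determined before $v_t$ is drawn. Let $\Omega_t$ be the sum of all the weights $\omega_t$. We use $|X_t|\le4H$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and (3) at $\phi=\phi_t$. Together they give
$$\mathbb E[\Omega_{t+1}\mid\mathcal F_{t-1}]\le(1+1/N)\,\Omega_t.$$
Hence $\mathbb E\,\Omega_{N+1}\le\kappa$. By Markov's inequality, all the sums $\sum_tX_t(v,i,\varsigma)$ are at most $N^{2/3}$, except with probability $\kappa\exp(-N^{1/6}/(4H))$.

Now apply (AZ) to $\mathbb I_{v_t=v}\hat\Phi_{t,i}$. Outside a negligible event,
$$\Big\|\sum_{t:v_t=v}(\phi_t-v)\Big\|_\infty\le\delta n_v+2N^{2/3}\qquad\text{for all }v.$$
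For frequent $v$, divide by $n_v$ and note that $2N^{-1/12}\le\delta$ for large $n$. Q.E.D.

#### B.3. Proof to Lemma 4

Suppose the claim fails. Then along a subsequence there are pilot values $\tilde\Delta_a\to\Delta_a$, laws $P^{(n)}\in\mathcal P$ and forecasts $v^{(n)}$ with
$$\Big\|v^{(n)}-\int\Phi(\mu'_1+z)\,dP^{(n)}(z)\Big\|_\infty\to0,$$
such that no member of $\mathcal P$ satisfies the stated inequalities for $v^{(n)}$. By compactness we may assume $P^{(n)}\to P\in\mathcal P$ weakly. We obtain a contradiction by proving
$$\liminf_nI^\circ(v^{(n)})\ge I(P),\qquad\liminf_nD_a^\circ(v^{(n)})\ge D_P(\Delta_a).\tag{B.2}$$

Every fixed rational polynomial $g$ in $\arctan$ eventually belongs to $\mathcal G$. By the Weierstrass theorem, these polynomials are uniformly dense in the continuous functions on $[-\infty,\infty]$. They also approximate every compactly supported $C^1$ function uniformly, together with its derivative.

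For each such $g$, the first lower limit in (B.2) is at least $\int(2g'-g^2)(\mu_1+z)\,dP(z)$. Taking the supremum over $g$ and using (D.2) proves the first inequality.

For the second, pass to a subsequence that realizes the lower limit, and let $J_n$ be the minimizing cell. We may assume that the left endpoint of $J_n$ converges to some $u\in[0,\infty]$. For fixed $g$, the functions $g_{J_n}(y)$ are uniformly bounded and converge to $g(y-u)$ uniformly on compact sets. Here $g(y-\infty)$ means $g(-\infty)$. The lower limit is therefore at least
$$\sup_g\int\big[g(\mu_1+z-\Delta_a-u)-e^{g(\mu_1+z)}+1\big]\,dP(z).$$
Apply (D.1) on $[-\infty,\infty]$. If $u<\infty$, this supremum equals $\mathrm{KL}(P\|\tau_{\Delta_a+u}P)\ge D_P(\Delta_a)$. If $u=\infty$, it is the divergence of the point mass at $-\infty$ from a law on $\mathbb R$, which is infinite. Q.E.D.

#### B.4. Proof to Theorem 2

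Fix $\eta\in(0,1)$. Let $\mathcal E_1$ be the event of Lemma 2, which is determined in Phase 1. Let $\mathcal E\subset\mathcal E_1$ be the event on which Lemma 3 and the instances of (AZ) below also hold. Its complement is negligible. Put $\theta_a=\tilde\Delta_a-\Delta'_a$.

By Lemmas 1 and 4, there is $c_1>0$, independent of $\eta$, such that on $\mathcal E$, for large $n$ and frequent $v$,
$$c_1\le\hat I(v)\le I^\circ(v),\qquad c_1\le\hat D_a(v)\le D_a^\circ(v).\tag{B.3}$$
Once $k\ge1/\eta$, the clipped values also satisfy the inequalities of Lemma 4.

**Step 1: regret in Phases 1 and 2.** Phase 1 costs $O(\ell)=o(m)$.

On $\mathcal E_1$, the estimated gaps converge to positive limits. Comparison with $x_a\equiv2km$ shows that solutions of the program without the constraints $x_a\le k^2m$ have $x_a=O(km)$. These constraints are therefore inactive for large $n$.

For frequent $v$ and the law $P$ of Lemma 4, the inputs of the program satisfy
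$$s_a\le\frac{\log n}{D_P(\Delta_a)}+\eta m+\frac m{c_1k},\qquad w\le\frac1{\varepsilon^2I(P)}+\eta m.$$
Since $\tilde\Delta_a/\Delta_a\to1$ and $\Delta'_a/\Delta_a\to1$, Lemma 1 gives
$$\sum_{a\ge2}\Delta'_ax_a(v)\le\mathcal R_n^*(\mu)+O(\eta m)+o(m).\tag{B.4}$$
The expected Phase 2 regret on $\mathcal E_1$ equals
$$\mathbb E\Big[\mathbb I_{\mathcal E_1}\sum_v\frac{n_v}N\sum_{a\ge2}\Delta'_ax_a(v)\Big].$$
Infrequent forecasts contribute $O(\kappa N^{-1/4}m)=o(m)$. The event $\mathcal E^c$ contributes $o(1)$, because $N\le m\log m$. So the right-hand side of (B.4) also bounds the total regret of Phases 1 and 2.

**Step 2: a wrong commitment has probability at most $1/n$.** Condition on Phase 1 and suppose $b\ne1$. Let $J$ be the cell containing $\mu'_1-\mu'_b$. Then $g_J(\mu'_1+z)\le g(\mu'_b+z)$ for all $g$ and $z$. Each factor of $W_{1,J}$ is positive by (B.1), and its conditional mean is
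$$1+p_t(1)\int\big(e^{g_J(\mu'_1+z)}-e^{g(\mu'_b+z)}\big)\,dP_t(z)\le1.$$
Thus $\mathbb P(W_{1,J}\ge n)\le1/n$, and wrong commitments cost $O(1)$ in expectation.

**Step 3: the design commits on $\mathcal E$.** Fix $a\ge2$ and $J$, and write $g=g_{a,J,v_t}$. Let $L_t$ be the logarithm of the $t$-th factor in (4).

If $A_t=a$, then $L_t=g_J(Y_t-\Delta'_a)\ge g_J(Y_t-\tilde\Delta_a)-k|\theta_a|$. If $A_t=1$, then $L_t=\log(1-y)\ge-y-y^2$, where
$$y=\frac{p_t(a)}{p_t(1)}\big(e^{g(Y_t)}-1\big),\qquad |y|\le\kappa\,p_t(a)\le\tfrac12.$$
In all other cases $L_t=0$. Hence, for large $n$,
$$\mathbb E_tL_t\ge p_t(a)\big(\phi_t[\Gamma_{a,J,g}]-k|\theta_a|-\kappa/r\big)\ge p_t(a)\big(\phi_t[\Gamma_{a,J,g}]-\delta\big).$$
Apply (AZ) to $L_t$ and group the rounds by forecast. For frequent $v$, the choice of $g_{a,J,v}$ and (B.3) give $v[\Gamma_{a,J,g_{a,J,v}}]\ge\hat D_a(v)$. By Lemma 3,
$$\begin{aligned}\log W_{a,J}&\ge\sum_{v\text{ frequent}}\frac{n_v}N\,x_a(v)\big(\hat D_a(v)-3\delta\big)-o(m/k)\\&\ge\log n+\frac mk-3\delta k^2m-o(m/k)\ \ge\ \log n.\end{aligned}$$

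**Step 4: regret of recovery.** While arms 1 and $a$ are both active, the lead of arm 1 over arm $a$ has conditional drift at least $c/2$ per round, by Lemma 1. Its centered increments are bounded by $\pi K$.

By Azuma's inequality, with probability at least $1-2K/n$, every such lead stays within $7K\sqrt{j\log n}$ of its accumulated drift for all $j\le n$. In that case arm 1 is never removed, and every other arm is removed within $O(\log n)$ rounds. Recovery therefore has conditional expected regret $O(\log n)$. By Step 3, it is entered with negligible probability.

Since $\eta$ was arbitrary, Steps 1–4 prove the regret bound.

**Step 5: slope and size of the scores.** Work on $\mathcal E$ and fix a frequent $v$. Let $S$ and $Q$ be the integrals of $g_v'(\mu'_1+z)$ and $g_v(\mu'_1+z)^2$ under $\bar P_v$.

Lemma 3 and (B.3) give $2S-Q\ge\hat I(v)-6\delta$. Hence $S\ge c_1/3$ and $v[g_v']=(1+O(\delta))S$. Since $Q(2S-Q)\le S^2$, it follows that
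$$\int\psi_v'(\mu'_1+z)\,d\bar P_v=1+O(\delta),\qquad\int\psi_v(\mu'_1+z)^2\,d\bar P_v\le\frac{1+O(\delta)}{\hat I(v)}.\tag{B.5}$$

**Step 6: estimation error.** Define
$$M_a=\frac1N\sum_t\frac{\mathbb I_{A_t=a}}{p_t(a)}\psi_{v_t}(Y_t),\qquad G_a=\frac1N\sum_t\frac{\mathbb I_{A_t=a}}{p_t(a)}\psi'_{v_t}(Y_t).$$
On $\mathcal E$ we have $G=G_1$. By (AZ), each $G_a$ is within $N^{-1/3}$ of $N^{-1}\sum_t\mathbb E_t\psi'_{v_t}(Y_t)$. This last quantity is $1+o(1)$ by (B.5).

When $A_t=a$, we have $R_t+\tilde\Delta_a=Y_t+\theta_a$. Taylor's formula in (5), together with (B.1), gives
$$\hat\mu_a+\Delta'_a=\frac{M_a+\theta_a(G_a-G_1)+O(k^4r\,\theta_a^2)}{G_1}=\frac{M_a}{G_1}+o(m^{-1/2}).$$
Clipping can only reduce the error for large $n$, and $m^{-1/2}\le\varepsilon$. So on $\mathcal E$,
$$\big|\hat\Delta^{(i,j)}-(\mu'_i-\mu'_j)\big|\le(1+o(1))\,|M_i-M_j|+o(\varepsilon).\tag{B.6}$$

The difference $M_i-M_j$ is a sum of martingale differences. Therefore $\mathbb E[\mathbb I_{\mathcal E_1}(M_i-M_j)^2]=\mathbb E[\mathbb I_{\mathcal E_1}V]$, where
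$$V=\frac1{N^2}\sum_t\Big(\frac1{p_t(i)}+\frac1{p_t(j)}\Big)\mathbb E_t\big[\psi_{v_t}(Y_t)^2\big].$$
The constraints of the allocation, with $p_t(1)\ge1/2$, give
$$\frac1{Np_t(i)}+\frac1{Np_t(j)}\le\varepsilon^2\hat I(v_t)+\frac2N.$$
Group the rounds by forecast and apply (B.5). Since $N/m\to\infty$, on $\mathcal E$ we obtain
$$V\le(1+o(1))\varepsilon^2+O(1/N)+\kappa N^{-1/4}/m=(1+o(1))\varepsilon^2.$$
On $\mathcal E^c$, both $V$ and the squared error are $O(m^2)$, so they contribute $o(\varepsilon^2)$ in expectation. Taking $L^2$ norms in (B.6) proves the error bound. Q.E.D.

### C. Technical Details for Section 4

#### C.1. Proof to Corollary 1

For the lower bound, apply (A.1) at $\mu'=\mu$, optimize over $d>\Delta_a$, and use regularity. Then multiply by $\Delta_a$, sum over $a$ and take the supremum over $P$.

For the upper bound, $\varepsilon^{-2}=o(\log n)$ and Lemma 1 give $\mathcal R_n^*=(c^*+o(1))\log n$. Now apply Theorem 2. Q.E.D.

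#### C.2. Proof to Theorem 3

*(i)* Fix $\Delta>0$ and let $h=\Delta/B\to0$. We first bound $D_P(\Delta)$ from below, uniformly in $P$.

For $0<\gamma<\pi$, choose a smooth nondecreasing function $\psi$ that is constant near $\pm\infty$ and equals $\gamma\tan(\gamma y/2)$ on a neighborhood of $[-1,1]$. On that neighborhood, $2\psi'-\psi^2=\gamma^2$. The function $g(z)=-h\psi(z/B)$ is nonincreasing. For every $d\ge\Delta$ and $P\in\mathcal P$, formula (D.1) therefore gives
$$\mathrm{KL}(P\|\tau_dP)\ge\int\big[g(z-\Delta)-e^{g(z)}+1\big]\,dP=\frac{h^2}2\int(2\psi'-\psi^2)(z/B)\,dP+O(h^3).$$
The probability that $Z/B$ leaves the neighborhood tends to zero uniformly in $P$. Letting $\gamma\uparrow\pi$ shows that $\inf_PD_P(\Delta)\ge(1-o(1))\pi^2h^2/2$.

Conversely, let $P$ be the law of $BU+\xi$, where $U$ has density $\varphi(y)=\cos^2(\pi y/2)$ on $[-1,1]$. This law does not depend on $\Delta$. Let $\chi$ be the density of $U'=U+2h\,\mathbb I_{U<-1+2h}$, and write $\varphi_h=\varphi(\cdot-h)$.

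Compare the pairs $(U',BU+\xi)$ and $(U+h,BU+\Delta+\xi)$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(P\|\tau_\Delta P)\le\int\Big(\chi\log\frac\chi{\varphi_h}-\chi+\varphi_h\Big)+\frac{B^2\,\mathbb E(U-U')^2}{2\sigma^2}.$$
The last term is $O(h^3)$.

The integrand lies between $0$ and $(\chi-\varphi_h)^2/\varphi_h$, which is uniformly $O(h^2)$. Indeed, on $[-1+4h,1]$ we have $\chi=\varphi=O(\varphi_h)$ and $|\sqrt\varphi-\sqrt{\varphi_h}|=O(h)$. Elsewhere, $\chi=O(\varphi_h)$ and $\varphi_h=O(h^2)$. By dominated convergence, the integral is asymptotic to
$$\frac{h^2}2\int\frac{\varphi'^2}{\varphi}=\frac{\pi^2h^2}2.$$
Applying both bounds to each $\Delta_a$ proves (i).

*(ii)* For $K=2$ we have $C(s,w)=\Delta_2\max\{s,w\}$, so $\varepsilon^2\mathcal R_n^*\to\Delta_2/\inf_PI(P)$. Now use (D.4) and scaling.

*(iii)* Let the baseline be i.i.d. uniform on $\{-B,B\}$. The errors of the IPW summands are martingale differences, and the $t$-th has conditional variance at least $(\sigma^2+B^2)/p_t(2)$. By Jensen's inequality,
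$$e_n(\mu)^2\ge\frac{\sigma^2+B^2}{n^2}\sum_t\mathbb E\frac1{p_t(2)}\ge\frac{\sigma^2+B^2}{\mathbb E[T_2]}.$$
This proves the stated bound.

The infimum of $I$ over $\mathcal P$ is attained, since $I$ is lower semicontinuous by (D.2). Moreover,
$$I(P)\ge1/\mathrm{Var}(P)\ge1/(\sigma^2+B^2).$$
Equality in the first step requires $P$ to be Gaussian, and then the bounded baseline is constant and the second step is strict. The limit $\pi^2$ follows from (D.4). Q.E.D.

### D. Useful Technical Tools

#### D.1. Variational Formulas

For laws $P,P'$ on a Polish space, the Donsker–Varadhan formula is equivalent to
$$\mathrm{KL}(P\|P')=\sup_{g\text{ bounded, continuous}}\Big\{\int g\,dP-\int(e^g-1)\,dP'\Big\}.\tag{D.1}$$

The Fisher information $I(P)$ is $\int\varphi'^2/\varphi$ if $P$ has an absolutely continuous density $\varphi$, and is infinite otherwise. By Huber (1981, Theorem 4.2), after optimizing over the scale of $g$,
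$$I(P)=\sup_{g\in C_c^1}\int(2g'-g^2)\,dP.\tag{D.2}$$
A cutoff argument extends the supremum to bounded $C^1$ functions with bounded derivative. If $P$ is supported on $[-x,x]$, taking $g(z)=\gamma\tan(\gamma z/2)$ there, with $\gamma\uparrow\pi/x$, shows that $I(P)\ge\pi^2/x^2$.

#### D.2. Change of Measure

Suppose two stochastic bandits differ only in the law of arm $a$, which is $P$ in the first and $P'$ in the second. Then every policy satisfies (Garivier et al. 2019)
$$\mathbb E[T_a]\,\mathrm{KL}(P\|P')\ge\Big(1-\frac{\mathbb E[T_a]}n\Big)\log\frac n{n-\mathbb E'[T_a]}-\log2.\tag{D.3}$$

#### D.3. The van Trees Inequality

Let the prior have a compactly supported $C^1$ density, and let the likelihood be absolutely continuous along a fixed direction, with mean-zero score. Suppose a linear estimand has derivative one along that direction. Then its Bayes squared risk is at least $1/(\mathcal I+\mathcal J)$. Here $\mathcal I$ is the prior average of the directional Fisher information of the data, and $\mathcal J$ is the directional Fisher information of the prior (Gill and Levit 1995).

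#### D.4. The Bounded Normal Mean

By Brown's identity and the theorem of Bickel (1981),
$$\inf_{P\in\mathcal P(x,\mathcal N(0,1))}I(P)=1-\rho(x),\qquad1-\rho(x)\sim\pi^2/x^2\quad\text{as }x\to\infty.\tag{D.4}$$
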